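# A Short Proof of the Error Estimates for Polynomial Optimization on the Sphere and on the Simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Faybusovich's error estimate for semidefinite relaxations of the minimization of a form of even degree on the sphere. It holds at every level covered by the original estimate and halves the bound. The proof uses two reflections and an elementary inequality in one variable. We also include a short proof of his estimate for linear relaxations on the simplex.

**Keywords:** Global optimization of polynomials, Sums of squares, Uniform denominators, Markov's inequality

## 1 Introduction

Faybusovich [1] estimated the distance between the minimum of a form of degree $2d$ on the sphere and the value of its $l$-th semidefinite relaxation, for $l$ above an explicit threshold. He deduced the estimate from Reznick's theorem on uniform denominators [2], which contains all of the difficulty. Here we prove the estimate directly.

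The underlying scheme is due to Reznick, and was put in the language of integral operators by Blekherman [3] and by Fang and Fawzi [4]. One takes an averaging operator $A$ which sends nonnegative functions to sums of squares, and one controls $A^{-1}p$. The earlier proofs known to us obtain this control from exact formulas.

- Reznick expands the inverse in iterated Laplacians, bounds each of them by a multivariate Bernstein-type inequality, and sums the resulting series.
- Müller-Hermes, Nechita and Reeb [5] simplify his proof by means of an identity of Chiribella. They retain the explicit inverse, the inequalities for iterated Laplacians and the summation.
- Doherty and Wehner [6] and Fang and Fawzi [4] use spherical harmonics. The latter diagonalize $A$ by the Funk–Hecke formula and bound each harmonic component of $p$ in the uniform norm. They obtain the rate $O(l^{-2})$; see also [7].

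The optimal rate $O(l^{-4})$ has recently been announced in [8], with unspecified constants.

Our observation is that neither the inverse nor the eigenvalues of $A$ are needed. One reflection shows that $A$ preserves the forms of degree $2d$. A second reflection reduces the estimate of $Af-f$ to Markov's inequality for polynomials in one variable, which we prove in a few lines. The triangle inequality then bounds $A^{-1}p$. The ingredients are classical: the first reflection is Gelfand's trick for the commutativity of convolution, and symmetric differences are a standard tool in Jackson-type theorems. Markov's inequality has also been used for degree bounds on the cube [9]. To our knowledge, this combination has not been applied to the present problem.

Section 2 contains the complete proof of the main theorem of [1] (Theorem 1 there, Corollary 1 below). The other two sections are not needed for it. Section 3 shows that the same argument gives the rate of [4] with an explicit constant. Section 4 proves the estimate of [1] on the simplex.

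## 2 Minimization of Forms of Even Degree on the Sphere

Let $H_m$ be the space of real forms of degree $m$ in $n$ variables, and let $K_{2m}\subset H_{2m}$ be the cone of sums of squares. Fix $p\in H_{2d}$, with minimum $p_{min}$ and maximum $p_{max}$ on the unit sphere $S^{n-1}$. Fix an integer $l\ge 0$ and put $N=l+d$. The relaxation of [1] and its dual have the values

$$\mu_l=\inf\{\mu:\ \|x\|^{2l}p+\mu\|x\|^{2N}\in K_{2N}\},$$

$$\xi_l=\inf\{u(\|x\|^{2l}p):\ u\in H_{2N}^*,\ \ u\ge 0 \text{ on } K_{2N},\ \ u(\|x\|^{2N})=1\}.$$

Applying a feasible $u$ to the form in the first line gives $-\mu_l\le\xi_l$. Evaluation at a minimizer of $p$ is a feasible $u$. Hence

$$-\mu_l\le \xi_l\le p_{min}, \tag{1}$$

and it suffices to bound $p_{min}+\mu_l$ from above. If $n=1$ or $d=0$, then $p$ is a multiple of $\|x\|^{2d}$ and $p_{min}+\mu_l=0$. We therefore assume $n\ge2$ and $d\ge1$.

Let $V$ be the space of restrictions to $S^{n-1}$ of forms in $H_{2d}$, with the uniform norm $\|\cdot\|_\infty$. It is finite-dimensional and contains the constants. Let $\sigma$ be the surface measure on $S^{n-1}$, scaled so that $\int y_1^{2N}d\sigma(y)=1$. For $f\in V$ and $x\in S^{n-1}$ define

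$$Af(x)=\int (x\cdot y)^{2N}f(y)\,d\sigma(y).$$

By the invariance of $\sigma$ under orthogonal maps, $A1=1$.

**Lemma 1** *The operator $A$ maps $V$ into $V$.*

**Proof** By polarization, $V$ is spanned by the functions $f(y)=(a\cdot y)^{2d}$ with $a\in S^{n-1}$. Substituting for $y$ its image under a reflection which exchanges $x$ and $a$, we get

$$Af(x)=\int (x\cdot y)^{2N}(a\cdot y)^{2d}\,d\sigma(y)=\int (a\cdot y)^{2N}(x\cdot y)^{2d}\,d\sigma(y).$$

The last integral is a form of degree $2d$ in $x$. $\diamond$

The next lemma is a version of Markov's inequality. Its proof is the classical comparison with a Chebyshev polynomial.

**Lemma 2** *If $g$ is a real polynomial of degree at most $d$ and $|g|\le M$ on $[0,1]$, then*

$$|g(s)-g(0)|\le 2d^2Ms,\qquad 0\le s\le 1.$$

**Proof** By scaling and by changing the sign of $g$, it suffices to show that $g(0)-g(s)\le 2d^2s$ when $|g|<1$ on $[0,1]$. Let $C$ be the polynomial of degree $d$ with $C(\sin^2\theta)=\cos 2d\theta$. Since $|\sin d\theta|\le d|\sin\theta|$, we have $1-C(s)\le 2d^2s$ on $[0,1]$.

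At the points $s_k=\sin^2(k\pi/2d)$, $0\le k\le d$, we have $C(s_k)=(-1)^k$, so $h=C-g$ has the sign $(-1)^k$. Therefore

$$h(s)=h(0)\prod_{k=1}^d\Big(1-\frac{s}{r_k}\Big),\qquad h(0)>0,\quad s_{k-1}<r_k<s_k.$$

For $0\le s\le s_1$ the first factor of the product is at most $1$ and the others lie in $(0,1]$. Thus $h(s)\le h(0)$, that is, $g(0)-g(s)\le 1-C(s)\le 2d^2s$. For $s_1\le s\le 1$ we have $g(0)-g(s)<2=1-C(s_1)\le 2d^2s$. $\diamond$

**Lemma 3** *For all $f\in V$ we have $\|Af-f\|_\infty\le\eta\|f\|_\infty$, where*

$$\eta=2d^2\int(1-y_1^2)\,y_1^{2N}\,d\sigma(y)=\frac{2d^2(n-1)}{2N+n}. \tag{2}$$

**Proof** Fix $x\in S^{n-1}$. Given $y\in S^{n-1}$, write $y=tx+wv$ with a unit vector $v\perp x$, and let $y^*=-tx+wv$ be the reflection of $y$ in $x^\perp$.

For fixed $v$, the average $\frac12(f(y)+f(y^*))$ is a form of degree $2d$ in $(t,w)$ which is even in $t$. It is therefore a form of degree $d$ in $(t^2,w^2)$. On the circle $t^2+w^2=1$ it equals $g(w^2)$, where $\deg g\le d$, $g(0)=f(x)$, and $|g|\le\|f\|_\infty$ on $[0,1]$. By Lemma 2,

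$$\Big|\frac{f(y)+f(y^*)}{2}-f(x)\Big|\le 2d^2\|f\|_\infty\big(1-(x\cdot y)^2\big).$$

Integrate against the probability measure $(x\cdot y)^{2N}d\sigma(y)$, which is invariant under $y\mapsto y^*$. This gives $|Af(x)-f(x)|\le\eta\|f\|_\infty$.

To evaluate the integral in (2), apply the divergence theorem to the field $y_1^{2N+1}e_1$ on the unit ball $B$. For the unscaled surface measure $dS$,

$$\int y_1^{2N+2}\,dS=(2N+1)\int_B y_1^{2N}\,dy=\frac{2N+1}{2N+n}\int y_1^{2N}\,dS.\qquad\diamond$$

**Theorem 1** *Let $\eta=2d^2(n-1)/(2l+2d+n)$. If $\eta<1$, then*

$$0\le p_{min}-\xi_l\le p_{min}+\mu_l\le\frac{\eta}{1-\eta}\cdot\frac{p_{max}-p_{min}}{2}. \tag{3}$$

**Proof** By (1), only the last inequality needs proof. Adding a multiple of $\|x\|^{2d}$ to $p$ changes neither of its sides, so we may assume $p_{max}=-p_{min}=r$.

By Lemma 3, $\|Af\|_\infty\ge(1-\eta)\|f\|_\infty$ on $V$. Hence $A:V\to V$ is injective, and so bijective. Thus $p=Af$ for some $f\in V$ with $\|f\|_\infty\le\mu$, where $\mu=r/(1-\eta)$. The identity

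$$\|x\|^{2l}p(x)+\mu\|x\|^{2N}=\int (x\cdot y)^{2N}\big(f(y)+\mu\big)\,d\sigma(y) \tag{4}$$

holds on the sphere, and by homogeneity on $R^n$. Since $f+\mu\ge0$, the right side is an integral of squares of forms in $x$. It has a positive semidefinite Gram matrix, namely the integral of their Gram matrices, and so it lies in $K_{2N}$. Therefore $p_{min}+\mu_l\le -r+\mu=r\eta/(1-\eta)$. $\diamond$

**Corollary 1** ([1], Theorem 1) *Let $\alpha=(l+\frac n2+d)\,4\ln2$ and $\beta=2nd(2d-1)$. If $\alpha>\beta$, then*

$$0\le p_{min}-\xi_l\le\frac{\beta\,(p_{max}-p_{min})}{\alpha-\beta}.$$

*This remains true with the right side divided by $2$.*

**Proof** If $d=1$, then $p-p_{min}\|x\|^2$ is a nonnegative quadratic form. It is a sum of squares, and so is its product with $\|x\|^{2l}$. Hence $\xi_l=p_{min}$ by (1).

If $d\ge2$, then $2d\ln2<\frac32d\le 2d-1$, and therefore

$$\eta=\frac{2d^2(n-1)}{2N+n}<\frac{nd(2d-1)}{(2N+n)\ln 2}=\frac\beta\alpha<1.$$

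So Theorem 1 applies, and $\eta/(1-\eta)\le\beta/(\alpha-\beta)$. $\diamond$

## 3 Other Kernels

Following [4], we replace $t^{2N}$ by the square of a better polynomial. The notation and the assumptions $n\ge2$, $d\ge1$ are those of Section 2.

**Proposition 1** *The estimate (3) also holds with*

$$\eta=\frac{2d^2(n^2-1)}{(N+2)(N+n)},$$

*provided this number is less than $1$. In particular, if $N=l+d\ge 2nd$, then*

$$0\le p_{min}-\xi_l\le 2\Big(\frac{nd}{N}\Big)^2(p_{max}-p_{min}).$$

**Proof** Let $q$ be a polynomial of degree $N$ with $q(-t)=(-1)^Nq(t)$. Rescale $\sigma$ so that $\int q(y_1)^2d\sigma=1$, and use the kernel $q(x\cdot y)^2$ in the definition of $A$. On the sphere, $q(x\cdot y)$ agrees with a form of degree $N$ in $x$, and this form replaces $(x\cdot y)^N$ in (4). The proofs of Lemma 1, of the inequality in Lemma 3 and of Theorem 1 are otherwise unchanged. They give (3) for every $\eta<1$ such that

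$$\eta\ge 2d^2\int(1-y_1^2)\,q(y_1)^2\,d\sigma.$$

Let $P$ be the orthogonal polynomial of degree $N+2$ for the distribution of $y_1$, that is, for the weight $(1-t^2)^{(n-3)/2}$ on $(-1,1)$. We use the following standard facts ([10], Sections 3.3, 4.1 and 4.2). The polynomial $P$ has the parity of $N$, its zeros $t_i$ are simple and lie in $(-1,1)$, and

$$(1-t^2)P''-(n-1)tP'+\lambda P=0,\qquad \lambda=(N+2)(N+n). \tag{5}$$

Let $z>0$ be the largest zero, and take $q=P/(t^2-z^2)$. Then

$$\int(y_1^2-z^2)\,q(y_1)^2\,d\sigma=\int P(y_1)q(y_1)\,d\sigma=0,$$

so $\int(1-y_1^2)q(y_1)^2d\sigma=1-z^2$.

We bound $z$ by the Euler–Rayleigh method. Equation (5) and its derivative at $t=1$ give

$$\frac{1}{1-z}\ge\frac{\sum_i(1-t_i)^{-2}}{\sum_i(1-t_i)^{-1}}=\frac{P'(1)}{P(1)}-\frac{P''(1)}{P'(1)}=\frac{\lambda}{n-1}-\frac{\lambda-n+1}{n+1}\ge\frac{2\lambda}{n^2-1}.$$

Hence $1-z^2\le2(1-z)\le(n^2-1)/\lambda$, which proves the first claim. If $N\ge2nd$, then $\eta\le2(nd/N)^2\le\frac12$, and the second claim follows. $\diamond$

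**Remark 1** The corresponding estimate in [4] assumes $d\le n$. In place of the factor $2$, it contains a constant depending on $d$ which bounds the harmonic projections in the uniform norm.

## 4 Minimization of Forms on the Simplex

In this section $p=\sum_i b(i)x_1^{i_1}\cdots x_n^{i_n}\in H_d$ with $d\ge1$, and $p_{min}$ is the minimum of $p$ on the simplex $\{x\ge0:\ x_1+\dots+x_n=1\}$. Again $N=l+d$. Put

$$c(i)=\frac{d!}{i_1!\cdots i_n!},\qquad L=\max_i\frac{|b(i)|}{c(i)},\qquad \omega=\prod_{k=1}^{d-1}\Big(1-\frac kN\Big).$$

For a vector $\gamma$ of $n$ nonnegative integers with sum $N$, let

$$Q(\gamma)=N^{-d}\sum_i b(i)\prod_{k=1}^n\gamma_k(\gamma_k-1)\cdots(\gamma_k-i_k+1),$$

and let $\delta=\min_\gamma Q(\gamma)$. In [1] the quantities $L$, $\omega$, $Q(\gamma)$ and $\delta$ are written $L(p)$, $\omega_l(d)$, $p_{1/N}(\gamma/N)$ and $\delta_l(p)$.

**Theorem 2** ([1], Theorem 2) *For every $l\ge0$,*

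$$0\le p_{min}-\frac\delta\omega\le(L-p_{min})\Big(\frac1\omega-1\Big).$$

The proof in [1] quotes two results of Powers and Reznick [11]. We use instead the comparison of sampling with and without replacement due to Diaconis and Freedman [12]. This idea is known in polynomial optimization [13], [14], and we claim no novelty for it.

**Proof** Write

$$p(x)=\sum_{j\in\{1,\dots,n\}^d} a(j)\,x_{j_1}\cdots x_{j_d},$$

where $a(j)=b(i)/c(i)$ if each $k$ occurs $i_k$ times in $j$. Then $|a|\le L$.

From an urn with $N$ balls, $\gamma_k$ of which have colour $k$, draw $d$ balls uniformly with replacement. Let $J$ be the sequence of their colours. Let $D$ be the event that no ball is drawn twice, which has probability $\omega$. Counting the sequences of balls with given colours, we find

$$E[a(J)]=p(\gamma/N),\qquad E[a(J)1_D]=Q(\gamma).$$

For $\gamma$ minimizing $Q$, this gives

$$p_{min}\le p(\gamma/N)\le\delta+(1-\omega)L. \tag{6}$$

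Now colour the $N$ balls independently at random, using a minimizer of $p$ on the simplex as the distribution of colours. Given $D$, the entries of $J$ are independent with this distribution. Therefore $\delta\le E[Q(\gamma)]=\omega\,p_{min}$, which is the left inequality. Dividing (6) by $\omega$ and rearranging gives the right one. $\diamond$
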